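# The Heavy Chain PDE: Linear Static Feedback Stops It in Space but Not in a Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many eigenvalues a linear time-invariant feedback can leave to unloaded heavy chains, in the small-angle model and on the energy space. For $n$ chains with densities $x^{m_j}$, $m_j\ge-\frac12$, each driven at its support, and a compensator with $k$ states, a closed loop with exactly $N$ eigenvalues exists if and only if $0<N-k+\sum m_j<n$. These eigenvalues can then be assigned, and all other motion removed in any time longer than the round trip. Consequently no such feedback stops the uniform chain in finite time when it swings in a plane. The same chain swinging in space is stopped by a static law, made of a boundary damper and bounded distributed gains, and every linear static law that stops it breaks its rotational symmetry. In the plane, the least peak amplification of a real linear static feedback with decay rate $\lambda$ has exact order $\log\lambda$.

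## 1 Introduction

### 1.1 Problem and literature

Small horizontal deflections of an unloaded hanging chain, driven by a force $F$ at its support, satisfy
$$u_{tt}=(xu_x)_x,\qquad \lim_{x\to0^+}xu_x=0,\qquad u_x(1,t)=F(t),\tag{1}$$
with $x\in(0,1)$ measured from the tip. This is the chain in a plane. A chain swinging in space has two deflections and two force components, and its model consists of two uncoupled copies of (1). It is natural to design a controller for one copy and use it twice. We ask whether anything is lost by doing so, and find that finite-time stopping is lost.

The question is answered within the family of $n$ tapered chains
$$x^{m_j}\partial_t^2u_j=\partial_x\bigl(x^{m_j+1}\partial_xu_j\bigr),\qquad \lim_{x\to0^+}x^{m_j+1}\partial_xu_j=0,\qquad \partial_xu_j(1,t)=F_j(t),\tag{2}$$
where $m_j\ge-\frac12$. The density is $x^{m_j}$, and units are chosen so that a wave makes the round trip in time $4$. We write $\bar m=m_1+\dots+m_n$.

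Petit and Rouchon [2] parametrized the motions of a chain by the trajectory of its tip and solved the open-loop steering problem. Alabau-Boussouira, Cannarsa and Leugering [3] proved exponential decay under boundary damping for degenerate wave equations that include (1).

The closest work is that of Krstic [1], whose backstepping feedback gives (1) any prescribed exponential rate. His conclusions announce that one finite-time design fails on the energy space by half a derivative. They also record the expectation that every finite-time feedback fails there. We prove this for the planar chain under linear time-invariant feedback of finite order, and show that it is false for the chain in space.

Finite-time stabilization is well developed when the wave speed does not vanish. It is known for the matched string [4], networks of strings [5], linear balance laws [6], and a crane cable with positive tension [7]. We know of no earlier result on the energy space of (1), in either direction.

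Several of our tools are borrowed. Reducing a hyperbolic plant to a functional equation is due to Russell [8], and finite spectrum assignment by distributed delays to Manitius and Olbrot [9]. Critical Sobolev exponents and Muckenhoupt weights are familiar from exponential bases [10, 11]. The matrix (8) below is the standard lift of $\operatorname{diag}(a,a^{-1})$ supplied by Whitehead's lemma in $K$-theory [12]. A related problem of optimal transient growth is solved in finite dimensions in [13].

### 1.2 Idea of our design

The state of (1) is equivalent to a window, of length $4$, of the trajectory $f$ of the tip. For states of finite energy this window ranges over $H^{1/2}$. A static feedback is a rule $M(\partial)f=0$ that prolongs the window.

Well-posedness forces the symbol $M(s)$ to be unbounded and $o(s)$ on the positive axis. A finite spectrum forces it to be a polynomial. No polynomial has such growth, so the planar chain cannot be stopped.

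For two copies, the eigenvalues are the zeros of $\det M$, which must be unbounded and $o(s^2)$. The polynomial $s$ qualifies. We construct an entire matrix with
$$M(s)\sim\begin{pmatrix}\sqrt s&0\\0&\sqrt s\end{pmatrix},\qquad \det M(s)=s .$$
Its diagonal entries act as matched dampers at high frequency. Its smooth off-diagonal entries cancel every eigenvalue except the rigid translation.

### 1.3 Contributions

All statements concern linear time-invariant feedback that generates a strongly continuous semigroup on the energy space.

1. *The possible sizes of a finite spectrum are determined.* Theorem 1 gives a necessary and sufficient condition for every $n$, all $m_j\ge-\frac12$, and every finite compensator order. The necessity assumes nothing about the form of the feedback.

2. *The uniform planar chain is an isolated exception.* Static feedback stops (2) in finite time exactly when $\bar m<n$, except for the single uniform chain, which no finite-order compensator stops either (Theorem 2).

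3. *The chain in space is stopped in every time $T>4$ by a static law with bounded distributed gains.* For static laws the time cannot be lowered to $4$, and rotational symmetry cannot be kept (Theorem 3).

4. *The planar obstruction is measured sharply.* With real static feedback, the least peak amplification compatible with decay rate $\lambda$ has order $\log\lambda$ (Theorem 4).

## 2 Energy and flat variables

For one chain, let $X_m$ be the complex Hilbert space of pairs $z=(u,v)$, displacement and velocity, with
$$\|z\|^2=\int_0^1\bigl(x^{m+1}|u_x|^2+x^m|v|^2\bigr)dx+|u(1)|^2 .$$
For $m=0$ this is the space used in [1]. The state is *at rest* if $u$ is constant and $v=0$. Put
$$\mathcal A(u,v)=\bigl(v,\ x^{-m}(x^{m+1}u_x)_x\bigr).$$
Its domain consists of all $z\in X_m$ with $\mathcal Az\in X_m$ and $x^{m+1}u_x\to0$ at the tip. No condition is imposed at the support. The operator is closed, and $u_x(1)$ and $v(1)$ are continuous in its graph norm. For $n$ chains, $X=\prod X_{m_j}$ and $\mathcal A$ acts componentwise.

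**Definition 1.** A *closed loop of order $k$* is a $C_0$-semigroup $S(t)$ on $X\times\mathbb C^k$ whose generator $A$ has the following property: if $(z,\zeta)\in D(A)$, then $z\in D(\mathcal A)$ and the first component of $A(z,\zeta)$ is $\mathcal Az$. It is *static* if $k=0$, and *real* if it preserves real states. It *stops the chains in time $T$* if, for every initial state, $z(t)$ is at rest for all $t\ge T$.

The definition requires only that classical trajectories obey the chain equations and the tip conditions. The force may depend on the state through unbounded functionals.

In the coordinate $r=2\sqrt x$, a chain obeys $u_{tt}=u_{rr}+\frac{2m+1}{r}u_r$. The kernel of $s-\mathcal A$ is spanned by
$$e_s=\bigl(\phi_m(sr),\ s\phi_m(sr)\bigr),\qquad \phi_m(y)=\Gamma(m+1)(2/y)^mI_m(y).$$
The large-argument expansion of the Bessel function $I_m$ gives
$$\|e_s\|\asymp s^{-m}e^{2s},\qquad e_s/\|e_s\|\rightharpoonup0\qquad(s\to+\infty).\tag{3}$$
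The weak limit is zero because the energy concentrates at $r=2$ and $u(1)=o(\|e_s\|)$.

For the matched damper $B_0z=u_x(1)+v(1)$ we have $B_0e_s=s(\phi_m'+\phi_m)(2s)$. The leading $e^{-2s}$ terms of the two summands cancel, so
$$e^{-2s}B_0e_s=c_m\,s^{1/2-m}\bigl(1+O(|s|^{-1})\bigr),\qquad \operatorname{Re}s\ge0,\qquad c_m=\Gamma(m+1)/\sqrt\pi .\tag{4}$$
On the positive axis the two summands are asymptotically equal. For $n$ chains, $e_s^j$ denotes the mode of chain $j$, and $e_sw=\sum w_je_s^j$ for $w\in\mathbb C^n$.

Let $\Omega=(-4,0)$ and $\varepsilon_s(\tau)=e^{s\tau}$. Let $H^\sigma(\Omega)$ be the space of restrictions of $H^\sigma(\mathbb R)$. We use these standard facts [14, 15].

* For every real $\sigma$, the dual of $H^\sigma(\Omega)$ consists of the elements of $H^{-\sigma}(\mathbb R)$ supported in $\overline\Omega$. In particular, the $\varepsilon_s$ span a dense subspace. The derivative $\partial$ maps $H^{\sigma+1}(\Omega)$ onto $H^\sigma(\Omega)$, with the constants as kernel.
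* Let $|\gamma|<\frac12$, and let $\Pi$ be multiplication by the indicator of $(-\infty,0)$. Then $\Pi$ is bounded on $H^{-\gamma}(\mathbb R)$, and no nonzero element of that space is supported at a point. Elements of $H^{1-\gamma}(\mathbb R)$ are continuous, and $\Pi$ maps those that vanish at $0$ into $H^{1-\gamma}(\mathbb R)$.

**Lemma 1 (Flat variable).** *Let $m\ge-\frac12$ and $\sigma=\frac12-m$. There is a real isomorphism $\mathcal P:H^\sigma(\Omega)\to X_m$ with $\mathcal P\varepsilon_s=e^{-2s}e_s$. It maps $H^{\sigma+1}(\Omega)$ onto $D(\mathcal A)$, and $\mathcal A\mathcal P=\mathcal P\partial$.*

The proof is in the appendix. For $m=0$ the displacement of $\mathcal Pf$ is $\frac1\pi\int_0^\pi f(r\cos\theta-2)\,d\theta$, which is the parametrization of [2]. The lemma identifies the space on which that formula is invertible.

## 3 Controller and closed loop with assignable finite spectrum

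### 3.1 Target and controller

Fix the order $k$ and real monic polynomials $p_1,\dots,p_n$ whose degrees add up to $N$. Put
$$\sigma_1=\tfrac12-m_1+k,\qquad \sigma_j=\tfrac12-m_j\quad(j\ge2),\qquad \gamma=\frac{N-k+\bar m}{n}-\frac12 .\tag{5}$$
The numbers $b_j=\sigma_j+\gamma-\deg p_j$ add up to zero.

Let $\chi$ be real and smooth, equal to $1$ near $t=0$ and to $0$ for $t\ge\eta$. For real $b$, the distribution $t_+^{-b-1}/\Gamma(-b)$, defined by analytic continuation in $b$, has Laplace transform $s^b$. Let $\kappa_b$ be the Laplace transform of its product with $\chi$. The part removed is smooth, vanishes near $0$, and has derivatives of polynomial growth. Hence, for $\operatorname{Re}s\ge1$,
$$\kappa_b(s)=s^b+O(|s|^{-\infty}),\tag{6}$$
$$\rho_b:=1-\kappa_b\kappa_{-b}=O(|s|^{-\infty}).\tag{7}$$

For $j<n$, let $W_j$ be the identity matrix with its entries in rows and columns $j,n$ replaced by
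$$\begin{pmatrix}\kappa_b(1+\rho_b)&-\rho_b\\ \rho_b&\kappa_{-b}\end{pmatrix},\qquad b=b_j .\tag{8}$$
Its determinant is $(1-\rho_b)(1+\rho_b)+\rho_b^2=1$. Define
$$W=W_1\cdots W_{n-1},\qquad M=\operatorname{diag}(p_1,\dots,p_n)\,W,\tag{9}$$
with $W=1$ when $n=1$.

Both $W$ and $W^{-1}$ are transforms of real distributions supported in $[0,3n\eta]$. Since $\sum b_j=0$, (6) and (7) give $W=\operatorname{diag}(s^{b_j})+O(|s|^{-\infty})$. Therefore
$$M(s)\operatorname{diag}(s^{-\sigma_j-\gamma})=\mathrm{Id}+O(|s|^{-1}),\qquad\operatorname{Re}s\ge1 .\tag{10}$$
The target is the equation $M(\partial)f=0$ for the flat variable, where $M(\partial)$ is convolution with symbol $M$.

**Theorem 1 (Size of a finite spectrum).** *Let $m_j\ge-\frac12$, and let $k,N\ge0$ be integers.*

*(a) If a closed loop of order $k$ has exactly $N$ eigenvalues, counted with algebraic multiplicity, then*
$$0<N-k+\bar m<n .\tag{11}$$

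*(b) Conversely, assume (11). Let $T>4$, and let $p_1,\dots,p_n$ be real monic polynomials of total degree $N$. There is a real closed loop of order $k$ whose eigenvalues are the roots of $p_1\cdots p_n$. For $t\ge T$ the range of $S(t)$ is the $N$-dimensional span of the generalized eigenvectors. If each $p_j$ is $1$ or $s$, this loop stops the chains in time $T$.*

*(c) If $k=0$ and $N+\bar m=n/2$, the loop in (b) is given by*
$$F(t)=-u_t(1,t)+Kz(t),\qquad K:X\to\mathbb C^n\ \text{real and bounded}.\tag{12}$$
*Conversely, suppose a law $F=-Du_t(1,t)+Kz$, with $\mathrm{Id}+D$ invertible and $K$ bounded, defines a closed loop with exactly $N$ eigenvalues. Then $N+\bar m=n/2$.*

*Proof.* The proof uses Propositions 1 and 2 and Lemma 2, which are established in Section 4.

(a) By Proposition 1, the eigenvalues are the zeros of an entire function $\det\Delta$ of exponential type. If there are $N$ of them, Hadamard's theorem gives $\det\Delta=p(s)e^{\beta s}$ with $\deg p=N$. The function $h$ in (14) is then comparable to $s^{N-k+\bar m}e^{(\operatorname{Re}\beta-2n)s}$. The two limits in (14) force $\operatorname{Re}\beta=2n$, and then (11).

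(b) Condition (11) says that $|\gamma|<\frac12$. Choose $\eta$ with $3n\eta\le\min(1,T-4)$. By (10), Proposition 2 applies to $M$ for large $\omega$. It gives a real semigroup on $\prod H^{\sigma_j}(\Omega)$ whose generator is a restriction of $\partial$.

If $k>0$, identify $H^{\sigma_1}(\Omega)$ with $H^{\sigma_1-k}(\Omega)\times\mathbb C^k$ by $g\mapsto(g^{(k)},\zeta)$. Here $\zeta$ lists the pairings of $g$ with $k$ real test functions that separate polynomials of degree less than $k$. The component $g^{(k)}$ again evolves by $\partial$. In all cases, Lemma 1 now gives a closed loop of order $k$.

An orbit is the moving window of a distribution $\mathsf f$ with $M(\partial)\mathsf f=0$ for $t>0$. Thus $W(\partial)\mathsf f$ agrees for $t>0$ with an exponential polynomial $q$ satisfying $p_j(\partial)q_j=0$. Applying the compactly supported inverse gives
$$\mathsf f=W^{-1}(\partial)\,q\qquad\text{for }t>3n\eta .$$
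The functions on the right form an $N$-dimensional space $V$ of solutions, on which $\partial$ has characteristic polynomial $p_1\cdots p_n$. For $t\ge T$ the range of $S(t)$ is therefore $V$, restricted to $\Omega$. Every generalized eigenvector lies in that range, which proves the spectral statement. If each $p_j$ is $1$ or $s$, then $V$ consists of constants, and these are states at rest.

(c) Here $\gamma=0$, and (12) follows from (10) and Lemma 2. For the converse, take $\Delta(s)w=(u_x(1)+Dv(1)-Kz)|_{z=e_sw}$ in Proposition 1. By (3) and (4), the term in $K$ is negligible as $s\to+\infty$, and
$$|\det\Delta(s)|\asymp|\det(\mathrm{Id}+D)|\,s^{n/2-\bar m}e^{2ns}.$$
Comparison with $p(s)e^{\beta s}$ gives $N=n/2-\bar m$. $\square$

### 3.2 Stopping in finite time

**Theorem 2 (Stopping).** *Let $m_j\ge-\frac12$.*

*(a) A static closed loop that stops (2) in finite time exists if and only if $\bar m<n$ and $(n,m_1)\ne(1,0)$.*

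*(b) A closed loop of some finite order that does so exists if and only if $n\ge2$ or $m_1$ is not an integer.*

*When such a loop exists, it can be taken real, with any stopping time $T>4$. Every closed loop of finite order for the uniform planar chain (1) has infinitely many eigenvalues.*

*Proof.* Suppose a loop stops the chains. An eigenvector with eigenvalue $s\ne0$ must have zero chain component, since otherwise its velocity never vanishes. There are at most $k$ such eigenvalues. All multiplicities are finite by Proposition 1, so $N$ is finite and (11) holds. For $k=0$ this gives $\bar m<n$. For $n=1$ it excludes integer $m_1$, whatever $k$ is. The last assertion is Theorem 1(a) with $n=1$ and $\bar m=0$.

For existence, apply Theorem 1(b) with each $p_j$ equal to $1$ or $s$. This requires (11) and $N\le n$.

* If $0<\bar m<n$, take $N=k=0$.
* If $\bar m\le0$, take $k=0$ and $N=\lfloor-\bar m\rfloor+1$. Since $\bar m\ge-n/2$, we have $N\le n$.
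* If $\bar m\ge n$, take $N=0$ and $k=\lceil\bar m\rceil-1$.

In the last two cases $N-k+\bar m\in(0,1]$, with equality to $1$ only for integer $\bar m$. Thus (11) holds unless $n=1$ and $m_1$ is an integer. $\square$

**Remark 1.** The equation $u_{tt}=(x^\mu u_x)_x$, $0\le\mu<2$, with zero flux at $x=0$, becomes (2) with $m=(\mu-1)/(2-\mu)$ after a change of variables. Static feedback therefore stops it exactly when $\mu<\frac32$ and $\mu\ne1$. By Theorem 1(c), a law of the bounded form (12) does so only for $\mu=0$ and $\mu=\frac43$.

**Remark 2.** The planar obstruction remains if the state carries only velocity and strain. Factoring out rigid translations replaces $f\in H^{1/2}(\Omega)$ by $f'\in H^{-1/2}(\Omega)$. That is the flat model with $m=1$, which (11) also excludes.

**Theorem 3 (The chain in space).** *Let $n=2$ and $m_1=m_2=0$. For every $T>4$ and $\lambda\ge0$ there are a law (12) and a vector $\mathbf a\in\mathbb R^2$ such that every closed-loop solution satisfies*
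$$u(x,t)=c\,e^{-\lambda t}I_0(2\lambda\sqrt x)\,\mathbf a,\qquad t\ge T,$$
*with $c$ depending on the initial state. For $\lambda=0$ the chain is stopped in time $T$. Moreover:*

*(a) No static closed loop stops the chain in time $4$.*

*(b) No closed loop of finite order returns every initial state to $u=0$ in finite time.*

*(c) A static closed loop that commutes with a horizontal rotation or reflection other than $\pm\mathrm{Id}$ has infinitely many eigenvalues, and so does not stop the chain.*

*Proof.* The first assertion is Theorem 1(b) and (c), with $N=1$, $p_1=1$ and $p_2=s+\lambda$.

(a) In the flat variable, $w(t,\tau)=(S(t)f)(\tau)$ solves $w_t=w_\tau$. This holds for $f\in D(A)$, and by density for all $f$. If $S(4)f$ is constant, then $S(2)f$ equals $f(\cdot+2)$ on $(-4,-2)$ and is constant on $(-2,0)$.

Choose $f\in H^{1/2}(\Omega)^2$ with first component $\log\log(1/|\tau|)$ near $0$; this function is the trace of an $H^1$ function of two variables. For every constant $c$, $\int_{-1}^0|f_1-c|^2|\tau|^{-1}d\tau=\infty$. The $H^{1/2}$ double integral of $S(2)f$ across $\tau=-2$ therefore diverges, a contradiction.

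(b) Generalized eigenvectors have orbits analytic in time. If every chain component vanishes eventually, all generalized eigenvectors lie in $\{0\}\times\mathbb C^k$, so $N\le k$. But (11) requires $N=k+1$.

(c) Such a symmetry has two distinct eigenvalues on $\mathbb C^2$. Each corresponding eigenspace in $X$ is a copy of $X_0$ and is invariant under $S(t)$. The restriction to it is a closed loop for (1), possibly complex, and Theorem 2 applies. $\square$

**Remark 3.** The stopping law is explicit. With $\rho=1-\kappa_{1/2}\kappa_{-1/2}$, put
$$G(s)=s(I_0+I_1)(2s)\,\mathrm{Id}-\frac{e^{2s}}{\sqrt\pi}\begin{pmatrix}\kappa_{1/2}(1+\rho)&-\rho\\ s\rho&s\kappa_{-1/2}\end{pmatrix}.$$
Lemma 2 gives $Ke_sw=G(s)w$. Hence
$$F=-u_t(1,t)+G(0)u(1,t)+\int_0^2\bigl(g_1(r)u_r+g_2(r)u_t\bigr)\,r\,dr .$$
The matrix gains $g_1,g_2\in L^2(r\,dr)$ are obtained by Hankel inversion from
$$\int_0^2g_1I_1(sr)\,r\,dr=\frac{G(s)+G(-s)-2G(0)I_0(2s)}{2s},\qquad \int_0^2g_2I_0(sr)\,r\,dr=\frac{G(s)-G(-s)}{2s}.$$

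**Remark 4.** The second chain may be simulated by the controller. Taking $(m_1,m_2)=(0,1)$ and $N=0$ in Theorem 1 gives a nilpotent loop of the form (12). Thus an infinite-dimensional compensator does return the planar chain to $u=0$ in any time $T>4$.

## 4 Characteristic matrices

### 4.1 Growth forced by well-posedness

Fix a closed loop of order $k$ on $H=X\times\mathbb C^k$, and write $R(s)=(s-A)^{-1}$. Let $\mathcal D=D(\mathcal A)\times\mathbb C^k\times\mathbb C^k$, with the graph norm on the first factor. Define
$$\pi(z,\zeta,\zeta')=(z,\zeta),\qquad L_s(z,\zeta,\zeta')=(sz-\mathcal Az,\ s\zeta-\zeta').$$
The kernel of $L_s$ is the range of
$$E_s:\mathbb C^n\times\mathbb C^k\to\mathcal D,\qquad E_s(w,\zeta)=(e_sw,\zeta,s\zeta).$$
Solving $sf-f'=g$ in the flat variable shows that $L_s$ has a right inverse $Q_s$, entire in $s$.

The graph of $A$ is identified with the closed subspace
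$$\mathcal G=\{(z,\zeta,\zeta'):(z,\zeta)\in D(A),\ A(z,\zeta)=(\mathcal Az,\zeta')\}$$
of $\mathcal D$. On it, $L_s=(s-A)\pi$. For $s$ in the resolvent set we get $\mathcal D=\mathcal G\oplus\ker L_s$. Hence $\mathcal G=\ker\mathcal B$ for a bounded surjection $\mathcal B:\mathcal D\to\mathbb C^{n+k}$.

Put $\Delta(s)=\mathcal BE_s$. For $y\in\mathcal D$ and $s$ in the resolvent set, the element $y-E_s\Delta(s)^{-1}\mathcal By$ lies in $\mathcal G$ and has the same image under $L_s$ as $y$. Therefore
$$\pi y-R(s)L_sy=\pi E_s\Delta(s)^{-1}\mathcal By .\tag{13}$$

**Proposition 1 (Characteristic determinant).** *The function $\det\Delta$ is entire of exponential type. Its zeros, with their orders, are the eigenvalues of $A$, with their algebraic multiplicities. As $s\to+\infty$,*
$$h(s):=s^{\bar m-k}e^{-2ns}|\det\Delta(s)|\longrightarrow\infty,\qquad s^{-n}h(s)\longrightarrow0 .\tag{14}$$

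*Proof.* The function $E_s$ is entire of exponential type, hence so is $\det\Delta$. For the multiplicities we use the usual equivalence of holomorphic operator families [16]. Splitting $\mathcal D$ into $\mathcal G$ and a fixed complement shows that $(L_s,\mathcal B)$ is equivalent to $\operatorname{diag}(s-A,\mathrm{Id})$. Splitting it into the ranges of $Q_s$ and $E_s$ shows that it is equivalent to $\operatorname{diag}(\mathrm{Id},\Delta(s))$. Equivalence preserves singular points and their algebraic multiplicities.

Let $\Theta(s)=\operatorname{diag}(\|e_s^1\|,\dots,\|e_s^n\|,1,\dots,1)$. Then $\|\pi E_sw\|=|\Theta(s)w|$ for $w\in\mathbb C^{n+k}$, and $\det\Theta\asymp s^{-\bar m}e^{2ns}$ by (3).

For the second limit, (3) shows that $e_s^j/(s\|e_s^j\|)$ tends weakly to zero in the graph norm. The first $n$ columns of $\Delta\Theta^{-1}$ are therefore $o(s)$. The last $k$ columns are $O(s)$. Thus $\det(\Delta\Theta^{-1})=o(s^{n+k})$.

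For the first limit, fix $s_0$ in the resolvent set and take $y=E_{s_0}w$ in (13). The left side is $\pi y-(s-s_0)R(s)\pi y$, which tends to zero because $A$ generates a $C_0$-semigroup. Since $\Delta(s_0)$ is invertible,
$$\Theta(s)\Delta(s)^{-1}\to0 .$$
Next take $y=(0,0,\zeta')$. The left side of (13) is then $R(s)(0,\zeta')=O(1/s)$. The map $\zeta'\mapsto\mathcal B(0,0,\zeta')$ is injective, because $\mathcal G$ is a graph. So $\Theta\Delta^{-1}$ is $O(1/s)$ on a fixed subspace of dimension $k$, and $o(1)$ on a complement of dimension $n\ge1$. Thus $\det(\Theta\Delta^{-1})=o(s^{-k})$. $\square$

### 4.2 Realization and gains

For real $\omega$, put $H^\sigma_\omega=e^{\omega t}H^\sigma(\mathbb R)$. A symbol that is holomorphic and $O((1+|s|)^b)$ on $\operatorname{Re}s\ge\omega$ maps $H^\sigma_\omega$ boundedly into $H^{\sigma-b}_\omega$. It acts causally, meaning that it preserves support in $[t_0,\infty)$.

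**Proposition 2 (Realization).** *Let $\sigma_1,\dots,\sigma_n,\omega$ be real and $|\gamma|<\frac12$. Let $M$ be the Laplace transform of an $n\times n$ matrix of real distributions supported in $[0,1]$. Suppose that*
$$M(s)\operatorname{diag}\bigl((s-\omega+1)^{-\sigma_j-\gamma}\bigr)$$
*and its inverse are bounded on $\operatorname{Re}s\ge\omega$. Then $\partial$, on the domain*
$$\Bigl\{f\in\textstyle\prod H^{\sigma_j+1}(\Omega):\ \mathcal Bf:=(M(\partial)f)(0^-)=0\Bigr\},$$
*generates a real $C_0$-semigroup on $Y=\prod H^{\sigma_j}(\Omega)$, with $\|S(t)\|\le Ce^{\omega t}$. For any extension $\tilde f\in\prod H^{\sigma_j}_\omega$ of $f$,*
$$S(t)f=\mathsf f(t+\cdot)|_\Omega,\qquad \mathsf f=M(\partial)^{-1}\,\Pi\,M(\partial)\tilde f,\tag{15}$$
*and $M(\partial)\mathsf f=0$ for $t>0$.*

*Proof.* By hypothesis, $M(\partial)$ is an isomorphism of $Y_\omega=\prod H_\omega^{\sigma_j}$ onto $(H_\omega^{-\gamma})^n$, and both it and its inverse are causal. Since $\Pi$ is bounded on the latter space, $\mathsf f\in Y_\omega$. It solves the equation for $t>0$, and by causality it equals $\tilde f$ for $t<0$.

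These properties determine $\mathsf f$ on $(-4,\infty)$. Indeed, let $g\in Y_\omega$ vanish on $\Omega$ and solve the equation for $t>0$. A smooth cutoff splits $g$ into $g_-+g_+$, supported in $(-\infty,-4]$ and $[0,\infty)$ respectively. The distribution $M(\partial)g_-$ is supported in $(-\infty,-3]$. Hence $M(\partial)g_+$ vanishes for $t>0$ as well as for $t<0$. It lies in $(H_\omega^{-\gamma})^n$, so it is zero, and $g_+=0$.

Thus (15) is independent of the extension. The translate $\mathsf f(t+\cdot)$ extends $S(t)f$ and solves the same equation, so uniqueness gives the semigroup law. Strong continuity and the growth bound are those of translation on $Y_\omega$. Pairing with test functions shows that the generator $A$ is a restriction of $\partial$, with domain inside $\prod H^{\sigma_j+1}(\Omega)$. It has codimension $n$ there, being complementary to $\ker(s-\partial)$ for large $s$.

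Now let $f\in\prod H^{\sigma_j+1}(\Omega)$, and choose $\tilde f\in\prod H_\omega^{\sigma_j+1}$. Then $M(\partial)\tilde f\in(H_\omega^{1-\gamma})^n$ is continuous, and on $(-3,0)$ it depends only on $f$. So $\mathcal B$ is well defined and bounded. If $\mathcal Bf=0$, multiplication by $\Pi$ preserves this regularity. Then $\mathsf f\in\prod H_\omega^{\sigma_j+1}$, and $f\in D(A)$. Since $\ker\mathcal B$ has codimension at most $n$, it equals $D(A)$. $\square$

**Lemma 2 (Bounded gains).** *In Proposition 2, let $\sigma_j=\frac12-m_j$ and $\gamma=0$. Suppose that*
$$M(s)\operatorname{diag}(s^{-\sigma_j})=\mathrm{Id}+O(|s|^{-1})$$
*on the line $\operatorname{Re}s=1$. Then the closed loop on $X$ is given by (12), with*
$$Ke_sw=B_0e_sw-e^{2s}\operatorname{diag}(c_{m_j})M(s)w .$$

*Proof.* Consider $\theta=B_0\mathcal P-\operatorname{diag}(c_{m_j})\mathcal B$. Each entry in its $j$-th column is a bounded functional on $H^{\sigma_j+1}(\Omega)$, and so a distribution supported in $\overline\Omega$. We have $\mathcal B(\varepsilon_sw)=M(s)w$. By (4), the value of this entry on $\varepsilon_s$ is therefore $O(|s|^{\sigma_j-1})$ for $\operatorname{Re}s=1$.

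Since $\int|s|^{2\sigma_j-2}|s|^{-2\sigma_j}\,d\operatorname{Im}s$ converges on that line, the entry belongs to $H^{-\sigma_j}(\mathbb R)$. Thus $K=\theta\mathcal P^{-1}$ extends boundedly to $X$. The condition $\mathcal Bf=0$ reads $B_0z=Kz$, which is (12). $\square$

## 5 Peaking in the plane

The planar chain admits every exponential rate [1] but cannot be stopped by static feedback. The next theorem shows how the obstruction appears as the rate grows. Let $P(\lambda)$ be the infimum of $\sup_{t\ge0}\|S(t)\|$ over all real static closed loops for (1) that have no eigenvalue in $\operatorname{Re}s>-\lambda$.

**Theorem 4 (Least peak).** *There are constants $c,C>0$ such that*
$$c\log\lambda\le P(\lambda)\le C\log\lambda,\qquad\lambda\ge2 .$$
*The upper bound is achieved by a law (12) for which $\|S(t)\|\le C_\lambda e^{-\lambda t}$.*

*Proof.* By Lemma 1 we may work on $H^{1/2}(\Omega)$, at the cost of a fixed constant.

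*Upper bound.* Take $\eta=1$. By (6), there is $a\ge2$ such that $|\kappa_{1/2}(s)|\asymp|s|^{1/2}$ on $\operatorname{Re}s\ge a-1$. Put
$$M(s)=\sqrt\lambda\,\kappa_{1/2}(a+s/\lambda).$$
Its kernel is supported in $[0,1/\lambda]$, and $|M(s)|\asymp(\lambda+|s|)^{1/2}$ on $\operatorname{Re}s\ge-\lambda$, uniformly in $\lambda$. Proposition 2 with $\gamma=0$ and $\omega=-\lambda$ gives the decay, and Lemma 2 gives the form (12).

Apply Proposition 2 also with $\omega=0$; the generator is the same. By (15), the peak is at most a fixed multiple of the norm of $M(\partial)^{-1}\Pi M(\partial)$ on $H^{1/2}(\mathbb R)$. After a Fourier transform, this is comparable to the norm of a Riesz projection on $L^2(w)$, where
$$w(\xi)=\min(1+|\xi|,\lambda)\asymp\lambda\,(1+|\xi|)/|M(i\xi)|^2 .$$
Petermichl's theorem [17] bounds the Hilbert transform on $L^2(w)$ by $C[w]_{A_2}$. Here $[w]_{A_2}$ is the supremum, over intervals $J$, of the product of the averages of $w$ and $1/w$ on $J$.

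If $\operatorname{dist}(J,0)\ge|J|$, then $w$ varies on $J$ by a factor of at most $2$. Otherwise $J\subset[-R,R]$ with $R=2|J|$, and the product is at most
$$\frac{4w(R)}R\int_0^R\frac{d\xi}{w(\xi)}\le C\log\lambda .$$
This proves the upper bound.

*Lower bound.* Consider a competing loop with peak $P$. Since $P\ge1$, we may assume that $\lambda$ is large, and we may also assume $P\le\log\lambda$. Put $\delta(s)=\mathcal B\varepsilon_s/\mathcal B\varepsilon_1$, where $D(A)=\ker\mathcal B$. This entire function is real on the real axis and has no zeros in $\operatorname{Re}s>-\lambda$. Identity (13) becomes
$$\varepsilon_y-(s-y)R(s)\varepsilon_y=\frac{\delta(y)}{\delta(s)}\,\varepsilon_s,\qquad y\in\mathbb C,\quad\operatorname{Re}s>0 .\tag{16}$$
We have $\|R(s)\|\le P/\operatorname{Re}s$, and $\|\varepsilon_s\|\asymp1$ for real $s\ge1$ by (3). Taking first $s=1$ and then $y=1$ in (16) gives
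$$|\delta(y)|\le CP(1+|y|)^2e^{4\max(0,-\operatorname{Re}y)},\qquad |\delta(s)|^{-1}\le CP\quad(s\ge1).\tag{17}$$

We first show that $\delta$ is nearly constant on a large disc. On $|s-1|<\lambda$, let $g=\log\delta$ with $g(1)=0$. By (17), $\operatorname{Re}g\le C\lambda$. Carathéodory's inequality bounds the $j$-th Taylor coefficient of $g$ by $C\lambda^{1-j}$. Hence
$$g(s)=\beta(s-1)+O(|s-1|^2/\lambda),\qquad|s-1|\le\lambda/2 .$$
At $s=1+\sqrt\lambda$ the value of $g$ is real, and it is $O(\log\lambda)$ by (17). So $\beta=O(\lambda^{-1/2}\log\lambda)$. It follows that $\delta=1+o(1)$ on $|s-1|\le\lambda^{1/4}$, uniformly over the loops considered.

Let $\ell=\lfloor\frac18\log_2\lambda\rfloor$ and $f=\sum_{j=1}^\ell\varepsilon_{2^j}$. The even extension $\sum e^{-2^j|\tau|}$ has Fourier transform bounded by $C\min\bigl((1+|\xi|)^{-1},2^\ell\xi^{-2}\bigr)$. Therefore $\|f\|^2\le C\ell$.

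For $s=1+i\xi$ with $2^{\ell+2}\le\xi\le4^\ell$, (16) gives
$$R(s)f=\sum_{j=1}^\ell\frac{\varepsilon_{2^j}}{s-2^j}-\varepsilon_s\sum_{j=1}^\ell\frac{\delta(2^j)}{\delta(s)(s-2^j)} .$$
The first sum has norm at most $C\ell/\xi$. Each number $i\xi/(s-2^j)$ lies within $\frac13$ of $1$, so the second sum has modulus at least $\ell/(2\xi)$. Since $\|\varepsilon_s\|\ge c\,\xi^{1/2}$, we obtain $\|R(s)f\|\ge c\,\ell\,\xi^{-1/2}$ for large $\lambda$. Plancherel's theorem now gives
$$c\,\ell^3\le\int_{\mathbb R}\|R(1+i\xi)f\|^2d\xi=2\pi\int_0^\infty e^{-2t}\|S(t)f\|^2dt\le CP^2\ell .$$
Thus $P\ge c\,\ell$, which is the lower bound. $\square$

## 6 Conclusions

Under linear time-invariant feedback of finite order, the uniform planar chain always keeps infinitely many modes. The obstruction lies in the determinant of the closed loop, so it depends on the chains only through their number and the sum of their tapers. The two horizontal directions of one chain in space reduce it to a single eigenvalue. Placing that eigenvalue at zero stops the chain, at a position that depends on the initial state.

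The results concern the small-angle model with power-law densities. They leave open nonlinear and time-varying feedback, and they make no claim about robustness to delay in the loop.

## Appendix: Proof of Lemma 1

We use Griffith's Paley–Wiener theorem for the Hankel transform [18]. For $\nu\ge-\frac12$, the map
$$b\mapsto\int_0^2b(r)\phi_\nu(sr)\,r^{2\nu+1}dr$$
is a bijection of $L^2((0,2),r^{2\nu+1}dr)$ onto $\mathcal H_\nu$. This is the space of even entire functions $G$ of exponential type at most $2$ with $\int|G(i\xi)|^2|\xi|^{2\nu+1}d\xi<\infty$.

Every bounded functional on $X_m$ has a unique representation
$$\Lambda(u,v)=c\,u|_{r=2}+\int_0^2(a\,u_r+b\,v)\,r^{2m+1}dr,\qquad a,b\in L^2(r^{2m+1}dr).$$
Since $\phi_m'(y)=y\phi_{m+1}(y)/(2m+2)$,
$$\Lambda(e_s)=c\,\phi_m(2s)+s^2G_1(s)+sG_2(s).\tag{18}$$
Here $G_1\in\mathcal H_{m+1}$ is the transform of $a/((2m+2)r)$, and $G_2\in\mathcal H_m$ is the transform of $b$. By Griffith's theorem, every pair $G_1,G_2$ occurs exactly once.

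Let $\mathcal W$ be the space of entire functions of exponential type at most $2$ with
$$\int|G(i\xi)|^2(1+|\xi|)^{2m-1}d\xi<\infty .$$
Each term of (18) lies in $\mathcal W$; for the first, use $\phi_m(2i\xi)=O(|\xi|^{-m-1/2})$. Conversely, each $G\in\mathcal W$ has a unique decomposition (18): take $c=G(0)$, and split $G-c\phi_m(2\,\cdot)$ into even and odd parts. Hence $\Lambda\mapsto\Lambda(e_s)$ is a bijection of $X_m^*$ onto $\mathcal W$.

By the Paley–Wiener–Schwartz theorem, evaluation on $e^{s\tau}$ is a bijection of $H^{1/2-m}(-2,2)^*$ onto the same space $\mathcal W$. The resulting bijection between the two duals has closed graph, because evaluation at each $s$ is continuous on both. Its transpose is an isomorphism $H^{1/2-m}(-2,2)\to X_m$ taking $e^{s\tau}$ to $e_s$. Translating the interval to $\Omega$ gives $\mathcal P$. It is real, since the real exponentials span a dense subspace and have real images.

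The identity $\mathcal A\mathcal P=\mathcal P\partial$ holds on exponentials. It extends to $H^{\sigma+1}(\Omega)$ by density and the closedness of $\mathcal A$. Finally, let $z\in D(\mathcal A)$, and choose $f\in H^{\sigma+1}(\Omega)$ with $\mathcal Pf'=\mathcal Az$. Then $z-\mathcal Pf\in\ker\mathcal A=\mathbb C\,\mathcal P1$, so $z\in\mathcal PH^{\sigma+1}(\Omega)$. $\square$
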